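# The optimal dependence on the number of scenarios in the robust recoverable base problem of oracle matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ito, Kakimura, Kamiyama, Kobayashi and Okamoto solved the robust recoverable matroid base problem with $n$ elements and $s$ failure scenarios in $2^{O(s2^s)}\mathrm{poly}(n)$ time. Recent progress in integer programming lowers this bound to $2^{O(2^s)}\mathrm{poly}(n)$. We determine the optimal exponent, including its leading constant, for matroids given by an independence oracle. Let $W=\binom{s}{\lfloor s/2\rfloor}=\Theta(2^s/\sqrt s)$. We give a deterministic algorithm that runs in $2^{W+O(1.92^s)}\mathrm{poly}(n)$ time. We also show that, for $s\ge 8$, every randomized algorithm needs $\Omega(2^{W-s^2})$ oracle queries on instances with $2^{O(s)}$ elements. The lower bound uses no complexity assumption.

**Keywords:** Robust recoverable optimization; Fixed-parameter tractability; Matroid; Oracle complexity; Dedekind number

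## 1. Introduction

In robust recoverable optimization, introduced by Liebchen et al. [14], a solution is chosen before the future is known and may be repaired afterwards at a limited cost. Suppose, for example, that a network is to be operated on a spanning tree, and that we have a list of scenarios, each of which destroys some links. We would like a tree that can be restored in every scenario by replacing at most $k$ links. Provided that each scenario leaves the network connected, this means that no scenario may destroy more than $k$ links of the tree.

Ito, Kakimura, Kamiyama, Kobayashi and Okamoto [9] formulated this question for matroids. We write $[s]=\{1,\dots,s\}$ and $n=|E|$.

> **Robust Recoverable Matroid Base Problem**
>
> **Input:** A rank-$r$ matroid $\mathbf M$ on $E$, given by an independence oracle, scenarios $E_1,\dots,E_s\subseteq E$ of rank $r$, and an integer $k\ge1$.
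>
> **Output:** A base $B$ with $|B\cap E_i|\ge r-k$ for all $i\in[s]$ (a *solution*), or a report that none exists.

They proved that the problem is NP-hard, and their main theorem [9, Theorem 10] solves it in $2^{O(s2^s)}\mathrm{poly}(n)$ time. The algorithm sorts the elements into $2^s$ types, according to the scenarios they survive, and solves an integer program with one variable per type.

We determine how fast the running time must grow with $s$. Throughout the paper,
$$W=\binom{s}{\lfloor s/2\rfloor}=(1+o(1))\sqrt{\frac{2}{\pi s}}\;2^s .$$
Our results are as follows.

1. For $s\ge8$, every randomized algorithm with success probability at least $2/3$ needs $2^{W-s^2}/3$ independence queries in the worst case, even when $n\le (s+1)^2W$ (Theorem 4).
2. For every matroid and every $k$, the problem can be solved deterministically in $2^{W+O(1.92^s)}\mathrm{poly}(n)$ time (Theorem 13).

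Hence the best possible dependence on $s$ in the oracle model is $2^{(1+o(1))W}$. If the numbers $|B\cap E_i|$ are prescribed exactly, the same methods show that it is $2^{(1+o(1))2^s}$ (Corollary 14).

The algorithm rests on two facts. First, it suffices to keep the rank inequalities of the *upward closed* sets of types. The number of these sets is the Dedekind number, which is $2^{(1+o(1))W}$. Second, if the resulting system is feasible, then some solution is at most one exchange away from a vector whose tight sets contain a chain with small steps. Such a chain, together with the exchange, can be found by a dynamic program that stores only one upward closed set at a time.

### Related work

Recoverable robust bases have also been studied with uncertain costs in place of failures; see Lendl, Peis and Timmermans [13] and the account in [9]. Here we discuss the work that bears on the parameter $s$.

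The integer program of [9] has $2^s$ variables and about $2^{2^s}$ constraints, so faster integer programming gives faster algorithms. The method of Reis and Rothvoss [17] yields randomized time $2^{O(2^s\log s)}\mathrm{poly}(n)$. Luo [15] recently gave a deterministic algorithm that is singly exponential in the number of variables, and reports concurrent randomized algorithms by Letwin, Reis and Rothvoss. This yields $2^{O(2^s)}\mathrm{poly}(n)$, the best previous bound known to us. Our running time is asymptotically smaller than the time needed to write that integer program down.

Eisenbrand, Rohwedder and Węgrzycki [3] studied bases with a prescribed multidimensional weight. This covers our problem after slack elements are added. For general matroids, their algorithm tries $s^{O(s)}$ values for each of the $2^s$ types. For linear matroids with a given representation, it takes only $2^{O(s^2\log s)}\mathrm{poly}(n)$ randomized time, and we do not improve that special case. We use their proximity theorem to keep the numbers in our dynamic program small.

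Doron-Arad, Kulik and Shachnai [2] ruled out pseudo-polynomial oracle algorithms for finding a base of a given weight. They hide a solution in a paving matroid, a technique familiar from earlier oracle lower bounds such as those of Jensen and Korte [10]. Our lower bound adapts their construction to the middle layer of the Boolean cube.

Two further ideas are borrowed. Applying the pigeonhole principle at an extreme solution follows Eisenbrand and Shmonin [4]. Dynamic programming over chains of subsets goes back to Bellman [1] and to Held and Karp [8].

**Table 1.** Dependence on $s$ for matroids given by an independence oracle. Polynomial factors in $n$ are omitted.

| Bound | Kind | Source |
|---|---|---|
| $2^{O(s2^s)}$ | upper | [9] |
| $2^{O(2^s\log s)}$ | upper, randomized | [9] with [17] |
| $2^{O(2^s)}$ | upper, deterministic | [9] with [15] |
| $2^{W+O(1.92^s)}$ | upper, deterministic | Theorem 13 |
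| $2^{W-O(s^2)}$ | lower, randomized | Theorem 4 |

## 2. Preliminaries

Let $Q=\{0,1\}^s$. The *type* of $e\in E$ is the vector $\tau(e)\in Q$ whose $i$th entry is $1$ exactly when $e\in E_i$. For $S\subseteq Q$, let $E(S)$ be the set of elements whose type lies in $S$. The *profile* of a base $B$ is the vector $t_B\in\mathbb Z^Q$ with $t_B(x)=|B\cap E(\{x\})|$. For $t\in\mathbb Z^Q$, put
$$t(S)=\sum_{x\in S}t(x),\qquad \sigma(t)=\sum_{x\in Q}t(x)\,x\in\mathbb Z^s .$$
Thus $\sigma(t_B)_i=|B\cap E_i|$. The unit vectors of $\mathbb Z^Q$ are denoted by $\chi_x$, those of $\mathbb Z^s$ by $\mathbf e_i$, and an all-one vector by $\mathbf 1$. A set $Y$ *splits* a set $C$ if both $C\cap Y$ and $C\setminus Y$ are non-empty.

A set $U\subseteq Q$ is an *up-set* if $x\in U$, $y\in Q$ and $y\ge x$ imply $y\in U$. The number of up-sets is the Dedekind number $\psi(s)$. Korshunov's asymptotic formula ([12]; see also [11, Theorem 1.1]) implies
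$$\log_2\psi(s)=W+O(2^{s/2}). \tag{1}$$

By a *submodular function* we mean a map $f:2^Q\to\mathbb Z\cup\{+\infty\}$ with $f(\emptyset)=0$, $f(Q)<\infty$, and $f(S)+f(T)\ge f(S\cap T)+f(S\cup T)$ for all $S,T$. Let $\operatorname{dom}f$ be the family of sets on which $f$ is finite, and let
$$P(f)=\{t\in\mathbb Z^Q \mid t(Q)=f(Q),\ t(S)\le f(S)\ \text{for all } S\subseteq Q\}.$$
The real solutions of the same system form the *base polyhedron* of $f$. If $f$ is finite everywhere, the greedy algorithm shows that $f(S)=\max\{t(S)\mid t\in P(f)\}$.

For $t\in P(f)$, a set $S$ is *tight* if $t(S)=f(S)$. Tight sets are closed under union and intersection. Two types are equivalent if they lie in the same tight sets, and the equivalence classes are the *blocks* of $t$. If $\emptyset=U_0\subsetneq\dots\subsetneq U_p=Q$ is a maximal chain of tight sets, then the blocks are exactly the sets $U_j\setminus U_{j-1}$. Indeed, if a tight set $T$ split $U_j\setminus U_{j-1}$, then $(T\cap U_j)\cup U_{j-1}$ would extend the chain.

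The following standard lemma lets us test membership in $P(f)$ one step of a chain at a time.

**Lemma 1.** *Let $f$ be submodular, let $t\in\mathbb Z^Q$, and let $\emptyset=U_0\subseteq\dots\subseteq U_p=Q$ satisfy $t(U_j)=f(U_j)$ for all $j$. If $t(S)\le f(S)$ whenever $U_{j-1}\subseteq S\subseteq U_j$ for some $j$, then $t\in P(f)$.*

*Proof.* Put $g=f-t$ and let $S\in\operatorname{dom}f$. Submodularity gives
$$g(S\cap U_j)+g(U_{j-1})\ge g(S\cap U_{j-1})+g((S\cap U_j)\cup U_{j-1}).$$
Hence $g(S\cap U_j)\ge g(S\cap U_{j-1})$ for every $j$, and so $g(S)\ge g(\emptyset)=0$. $\square$

We need three classical facts. The first is due to McDiarmid [16] (see also [9, Lemma 8]). The second can be found in [6, Chapter 14]. The third is a special case of Frank's discrete separation theorem [5].

**Lemma 2.**

1. *The profiles of the bases of $\mathbf M$ form the set $P(\rho)$, where $\rho(S)=\operatorname{rk}(E(S))$.*
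2. *Let $\ell,u\in\mathbb Z^Q$, and suppose that the base polyhedron of $\rho$ meets the box $[\ell,u]$. Then*
$$\rho'(S)=\min_{T\subseteq Q}\{\rho(T)+u(S\setminus T)-\ell(T\setminus S)\}$$
*is submodular, and $P(\rho')=P(\rho)\cap[\ell,u]$.*
3. *Let $\varphi$ be a finite submodular function, and let $t\in\mathbb Z^Q$ satisfy $t(U)\le\varphi(U)$ for all up-sets $U$. Then there is $t'\in\mathbb Z^Q$ with $t'(S)\le\varphi(S)$ for all $S\subseteq Q$ and $t'(U)\ge t(U)$ for all up-sets $U$.* $\square$

Finally, we state the proximity theorem for weights in $\{-1,0,1\}^s$.

**Lemma 3** (Eisenbrand, Rohwedder and Węgrzycki [3, Theorem 2]). *Let each element $e$ of a matroid have a weight $w(e)\in\{-1,0,1\}^s$, and suppose that some base has total weight $\beta$. Let $\xi$ be a vertex of the intersection of the base polytope with $\{\xi\mid\sum_e\xi_e\,w(e)=\beta\}$. Then some base of weight $\beta$ has its characteristic vector within $\ell_1$-distance $(2s)^{13s}$ of $\xi$.* $\square$

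## 3. Hardness

In this section we hide a solution among almost $2^W$ candidates in such a way that each query tests at most one of them.

**Theorem 4.** *Let $s\ge8$. Suppose that a randomized algorithm decides, with probability at least $2/3$, whether an instance with $s$ scenarios and at most $(s+1)^2W$ elements has a solution. Then it makes at least $2^{W-s^2}/3$ independence queries in the worst case.*

*Proof.* Let $m=\lfloor s/2\rfloor$, and let $\Lambda\subseteq Q$ consist of the $W$ vectors with exactly $m$ ones. For $F\subseteq\Lambda$, put $d(F)=\sum_{x\in F}(\mathbf 1-x)$. This vector takes at most $(W+1)^s\le2^{s^2}$ values. Hence there is a vector $d$ such that $\mathcal F=\{F\subseteq\Lambda\mid d(F)=d\}$ satisfies
$$|\mathcal F|\ge2^{W-s^2}\ge2.$$
Since $\|d(F)\|_1=(s-m)|F|$, all members of $\mathcal F$ have the same size $r_0$. Moreover:

* (a) no two members of $\mathcal F$ differ by the exchange of one element, because the vectors of $\Lambda$ are distinct;
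* (b) if $|F|=r_0$ and $d(F)\le d$, then $F\in\mathcal F$.

By (a) and $|\mathcal F|\ge2$, we have $2\le r_0<W$.

For $\mathcal G\subseteq\mathcal F$, declare a subset of $\Lambda$ independent if it has size at most $r_0$ and is not in $\mathcal G$. This defines a matroid $\mathbf N_{\mathcal G}$. The only non-trivial case of the augmentation axiom concerns independent sets $I\not\subseteq J$ of sizes $r_0-1$ and $r_0$. There, $J\setminus I$ has at least two elements, and by (a) at most one of them extends $I$ to a member of $\mathcal G$. The rank of $\mathbf N_{\mathcal G}$ is $r_0$, again by (a).

We turn $\mathbf N_{\mathcal G}$ into an instance $\mathbf M_{\mathcal G}$ with $k=W$, specifying the scenarios through the types.

* Give each $x\in\Lambda$ the type $x$.
* For each $i\in[s]$, add $W-d_i$ coloops of type $\mathbf 1-\mathbf e_i$. Call all the elements defined so far *original*.
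* For each original element and each $i\in[s]$, add a parallel *copy* of type $\mathbf e_i$.

There are at most $(s+1)^2W$ elements. Each $E_i$ contains a copy of every original element, so it has full rank.

We claim that $\mathbf M_{\mathcal G}$ has a solution if and only if $\mathcal G\ne\mathcal F$. A base $B$ without copies consists of a base $F$ of $\mathbf N_{\mathcal G}$ and all the original elements outside $\Lambda$. It satisfies
$$|B\setminus E_i|=d(F)_i+W-d_i,\qquad \sum_{i\in[s]}|B\setminus E_i|=sW=sk.$$
By (b), it is a solution exactly when $F\in\mathcal F\setminus\mathcal G$. Every other base arises from such a base by replacing some elements with copies. A copy fails in $s-1$ scenarios, which is more than any original element does. Such a base therefore has $\sum_i|B\setminus E_i|>sk$ and is not a solution. This proves the claim.

For a query $I$, let $\pi(I)$ be the set of elements of $\Lambda$ that lie in $I$ or have a copy in $I$. For $F\in\mathcal F$, the oracles of $\mathbf M_{\mathcal F}$ and $\mathbf M_{\mathcal F\setminus\{F\}}$ agree on $I$ unless $\pi(I)=F$. The algorithm answers "no" with probability at least $2/3$ on the first instance and at most $1/3$ on the second. Hence, on $\mathbf M_{\mathcal F}$, it makes a query with $\pi(I)=F$ with probability at least $1/3$. Summing over $F\in\mathcal F$, its expected number of queries on $\mathbf M_{\mathcal F}$ is at least $|\mathcal F|/3$. $\square$

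These instances have $n=2^{O(s)}$. Thus no oracle algorithm runs in $2^{(1-\varepsilon)W}\mathrm{poly}(n)$ time for a fixed $\varepsilon>0$.

## 4. Fixed-parameter algorithm: warm-up

Before bounding the running time, we match the lower bound in the number of queries. We do so by reducing the problem to a system that involves only up-sets and small numbers. The reduction does not use the assumption $\operatorname{rk}(E_i)=r$, which will allow us to delete elements later. We may assume $k<r$, since otherwise every base is a solution.

**Lemma 5.** *In $\mathrm{poly}(n,2^s)$ time, we can either conclude that there is no solution, or construct a vector $\gamma\in\mathbb Z^s$, an integer $R=(2s)^{O(s)}$ and an evaluation procedure for a submodular function $f$ with the following properties.*

1. *The family $\operatorname{dom}f$ consists of the up-sets, and each value of $f$ can be computed in $\mathrm{poly}(n,2^s)$ time.*
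2. *A solution exists if and only if $\Sigma=\{t\in P(f)\mid\sigma(t)\ge\gamma\}$ is non-empty.*
3. *Every $t\in\Sigma$ satisfies $\|t\|_\infty<R$.*

*Proof.* We first confine the profile to a small box. Let $\beta=(r-k)\mathbf 1$, and give each $e\in E$ the weight $\tau(e)$. For each $i\in[s]$, add $k$ direct summands to $\mathbf M$, each consisting of two parallel elements of weights $0$ and $-\mathbf e_i$. A base of $\mathbf M$ is a solution exactly when it extends to a base of weight $\beta$ of the enlarged matroid.

By the ellipsoid method [7], compute a vertex $\xi$ as in Lemma 3 for the enlarged matroid. If the polytope is empty, there is no solution. Otherwise put $\Gamma=(2s)^{13s}$ and
$$\ell(x)=\lfloor\xi(E(\{x\}))\rfloor-\Gamma,\qquad u(x)=\ell(x)+2\Gamma\qquad(x\in Q).$$
By Lemma 3, if there is a solution, then there is one whose profile lies in $[\ell,u]$.

The vector $(\xi(E(\{x\})))_{x\in Q}$ lies both in this box and in the base polyhedron of $\rho$. So Lemma 2(2) applies, and we put $\varphi(S)=\rho'(S)-\ell(S)$. By Lemma 2(1),
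$$P(\varphi)=\{t_B-\ell\mid B\text{ is a base of }\mathbf M,\ \ell\le t_B\le u\}\subseteq[0,2\Gamma]^Q .$$
In particular, $0\le\varphi\le L$, where $L=2^{s+1}\Gamma$. Let $\gamma$ be the coordinatewise maximum of $0$ and $\beta-\sigma(\ell)$. The vectors in $P(\varphi)$ are non-negative, so a solution exists if and only if some $t'\in P(\varphi)$ has $\sigma(t')\ge\gamma$.

Define $f(U)=\varphi(U)$ for up-sets $U$, and $f=+\infty$ elsewhere. Up-sets are closed under union and intersection, so $f$ is submodular. Evaluating $\rho'$ is a submodular function minimization on $Q$, which takes $\mathrm{poly}(n,2^s)$ time [7]. This proves the first property.

One direction of the second property follows from $P(\varphi)\subseteq P(f)$. Conversely, let $t\in\Sigma$, and take $t'$ from Lemma 2(3). Since $Q$ is an up-set, $t'\in P(\varphi)$. Since $U=\{x\in Q\mid x_i=1\}$ is an up-set, we have $\sigma(t')_i=t'(U)\ge t(U)=\sigma(t)_i\ge\gamma_i$.

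For the third property, let $t\in\Sigma$ and let $U$ be an up-set. Define $\theta(x)=\|x\|_1$ for $x\in U$ and $\theta(x)=\|x\|_1+1$ for $x\notin U$. This function is non-decreasing with values in $\{0,\dots,s+1\}$, so it is a sum of $s+1$ indicator functions of up-sets. Therefore
$$(s+1)L\ \ge\ \sum_{x\in Q}t(x)\theta(x)=\sum_{i\in[s]}\sigma(t)_i+t(Q)-t(U)\ \ge\ -t(U).$$
Thus $-(s+1)L\le t(U)\le L$. Every singleton is the difference of two nested up-sets, so $\|t\|_\infty\le(s+2)L$. We take $R=(s+3)L$. $\square$

Once $f$ has been evaluated on all up-sets, the oracle is no longer needed. Hence (1) gives the following.

**Theorem 6.** *The existence of a solution can be decided deterministically with $2^{W+O(2^{s/2})}\mathrm{poly}(n)$ independence queries.* $\square$

## 5. Fixed-parameter algorithm: main result

The system of Lemma 5 still has $2^s$ variables, too many for a general integer programming algorithm. In this section we solve it in time close to its number of constraints.

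We work in a slightly more general setting. Let $f$ be any submodular function, let $\Omega\subseteq\mathbb Z^s$, and put
$$\Sigma=\{t\in P(f)\mid\sigma(t)\in\Omega\},\qquad h=\lceil3\cdot7^{s/3}\rceil .$$
We assume that a positive integer $R$ is given with $\|t\|_\infty<R$ for all $t\in\Sigma$. Note that $h^2>3^s$ and $h^3\ge27\cdot7^s$. Sums of two types take at most $3^s$ values, and so do differences.

Our first goal is Lemma 11: if $\Sigma\ne\emptyset$, then some member of $\Sigma$ is at most one exchange away from a vector whose blocks all have size less than $3h$.

Assume that $\Sigma\neq\emptyset$. Among the members of $\Sigma$ with the most tight sets, fix a vector $t$ of largest Euclidean norm. Call $z\in\mathbb Z^Q$ *neutral* if $z\ne0$, $\sigma(z)=0$, and $z(K)=0$ for every block $K$ of $t$. If $z$ is neutral and $t+z\in P(f)$, then $t+z\in\Sigma$ and every tight set of $t$ remains tight. Hence the choice of $t$ gives, for every neutral $z$:

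* **(A)** if $t+z\in P(f)$, then $t+z$ and $t$ have the same tight sets;
* **(B)** $t+z$ and $t-z$ do not both belong to $P(f)$.

Here (B) holds because one of $t\pm z$ has larger norm than $t$.

Fix a maximal chain of tight sets of $t$. For a block $K$, let $A_K$ and $A_K\cup K$ be the consecutive members of the chain that differ by $K$. Put
$$g_K(Y)=f(A_K\cup Y)-t(A_K\cup Y)\qquad(Y\subseteq K).$$
Then $g_K(\emptyset)=g_K(K)=0$, and $g_K(Y)\ge1$ for every other $Y$. By Lemma 1, if an integer vector $z$ sums to zero on every block, then
$$t+z\in P(f)\iff z(Y)\le g_K(Y)\ \text{ for all blocks $K$ and all }Y\subseteq K. \tag{2}$$

**Lemma 7.** *At most one block of $t$ has size at least $3h$.*

*Proof.* If $K$ and $K'$ are two such blocks, then $|K||K'|>3^s$. So $x+y=x'+y'$ for two distinct pairs $(x,y),(x',y')\in K\times K'$. The vector $z=\chi_x-\chi_{x'}+\chi_y-\chi_{y'}$ is neutral, and $|z(Y)|\le1$ for every subset $Y$ of a block. By (2), both $t+z$ and $t-z$ lie in $P(f)$, contrary to (B). $\square$

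For the next three lemmas, suppose that $t$ has a block $K$ with $|K|\ge3h$, and let
$$\mathcal C=\{Y\subseteq K\mid g_K(Y)=1\}.$$
By submodularity, $\mathcal C$ is a crossing family:
$$Y,Y'\in\mathcal C,\quad Y\cap Y'\ne\emptyset,\quad Y\cup Y'\ne K\quad\Longrightarrow\quad Y\cap Y',\ Y\cup Y'\in\mathcal C. \tag{3}$$
We look for a chain in $\mathcal C$ with small steps, because one exchange makes a whole chain tight.

Write $[x,y\mid x',y']$ if some member of $\mathcal C$ contains $x$ and $y$ but neither $x'$ nor $y'$. Call an ordered pair $(p,q)\in K^2$ *good* if $p\ne q$ and $[p,q'\mid p',q]$ holds for every other pair $(p',q')\in K^2$ with $p'-q'=p-q$.

**Lemma 8.**

1. *Let $x,y,x',y'\in K$ satisfy $x\ne y$, $\{x,y\}\ne\{x',y'\}$ and $x+y=x'+y'$. Then $[x,y\mid x',y']$ or $[x',y'\mid x,y]$.*
2. *At most $3^{s+1}$ pairs in $K^2$ are not good.*

*Proof.* The four types in the first statement are distinct, since they are $0/1$ vectors. The vector $z=\chi_x+\chi_y-\chi_{x'}-\chi_{y'}$ is neutral. The inequality $z(Y)\le g_K(Y)$ fails exactly when $z(Y)=2$ and $Y\in\mathcal C$. So (2) gives
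$$t+z\notin P(f)\iff[x,y\mid x',y']. \tag{4}$$
The first statement now follows from (B).

For the second statement, call a pair $(p,q)\in K^2$ *inseparable* if $p\ne q$ and no member of $\mathcal C$ contains $p$ but not $q$. If $(p,q)$ and $(p',q')$ are distinct pairs with the same non-zero difference, then $p+q'=p'+q$. By the first statement, they are not both inseparable. Thus an inseparable pair is determined by its difference, and there are at most $3^s$ such pairs.

Now let $(p,q)$, with $p\ne q$, be neither good nor inseparable. Choose a pair $(p',q')$ showing that it is not good, and put $z=\chi_p+\chi_{q'}-\chi_{p'}-\chi_q$. By (4), $t+z\in P(f)$. By (A), adding $z$ creates no new tight set, so
$$z(Y)\le0\qquad\text{for all }Y\in\mathcal C. \tag{5}$$
Take $Y\in\mathcal C$ with $p\in Y$ and $q\notin Y$. By (5), $p'\in Y$ and $q'\notin Y$. We show that $(p,p')$ and $(q',q)$ are both inseparable.

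* Suppose that $Y'\in\mathcal C$ contains $p$ but not $p'$. By (5), $q'\notin Y'$. Then $Y\cap Y'\in\mathcal C$ by (3), and $z(Y\cap Y')=1$, contrary to (5).
* Suppose that $Y'\in\mathcal C$ contains $q'$ but not $q$. By (5), $p'\in Y'$. Then $Y\cup Y'\in\mathcal C$ by (3), and $z(Y\cup Y')=1$, contrary to (5).

These two inseparable pairs have differences $\delta=p-p'$ and $-\delta$. So $\delta$ determines both $p$ and $q$, and there are at most $3^s$ such pairs $(p,q)$. Including the pairs with $p=q$, at most $2^s+2\cdot3^s\le3^{s+1}$ pairs are not good. $\square$

**Lemma 9.** *Let $X,C,Z\subseteq K$ be disjoint sets, each of size at least $h$. Then some member of $\mathcal C$ meets $X$, splits $C$, and does not contain all of $Z$.*

*Proof.* Consider the triples $(x,c,y)\in X\times C\times Z$ for which $(x,y)$, $(x,c)$ and $(c,y)$ are all good. By Lemma 8, their number is at least
$$h^3-3\cdot3^{s+1}\cdot2^s>7^s.$$
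The pair $(x-c,\,x-y)$ takes at most $7^s$ values, because in each coordinate the patterns $000$ and $111$ give the same value. Hence two of these triples, $(x,c,y)$ and $(x',c',y')$, satisfy
$$x'-x=c'-c=y'-y\ne0.$$
By goodness, there are $Y_0,Y_1,Y_2\in\mathcal C$ that witness, respectively,
$$[x,y'\mid x',y],\qquad[x,c'\mid x',c],\qquad[c,y'\mid c',y].$$
We find a member of $\mathcal C$ that contains $x$, omits $y$, and contains exactly one of $c$ and $c'$.

* If $Y_0$ contains exactly one of $c$ and $c'$, take $Y_0$.
* If $Y_0$ contains both, take $Y_0\cap Y_1$. It lies in $\mathcal C$ by (3), as both sets contain $x$ and omit $x'$.
* If $Y_0$ contains neither, take $Y_0\cup Y_2$. It lies in $\mathcal C$ by (3), as both sets contain $y'$ and omit $y$. $\square$

**Lemma 10.** *There is a chain $Y_1\subsetneq\dots\subsetneq Y_q$ in $\mathcal C$, with $q\ge1$, such that each of the sets*
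$$Y_1,\quad Y_2\setminus Y_1,\quad\dots,\quad Y_q\setminus Y_{q-1},\quad K\setminus Y_q$$
*has size less than $3h$.*

*Proof.* Call $Y\in\mathcal C$ *balanced* if $|Y|\ge h$ and $|K\setminus Y|\ge h$. The family of complements $\{K\setminus Y\mid Y\in\mathcal C\}$ also satisfies (3). It satisfies Lemma 9 as well, as we see by interchanging $X$ and $Z$.

*A balanced member exists.* Suppose not. Let $\mathcal S$ consist of the members of $\mathcal C$ of size less than $h$. Let $\mathcal S'$ consist of the subsets of $K$ of size less than $h$ whose complements are in $\mathcal C$.

If two sets of $\mathcal S$ intersect, their union has size less than $2h$. It lies in $\mathcal C$ by (3) and is not balanced, so it lies in $\mathcal S$. Hence the maximal sets of $\mathcal S$ are pairwise disjoint. The same holds for $\mathcal S'$.

It follows that, for each $x\in K$, there are at least $|K|-2h\ge h$ elements $y\neq x$ such that $\{x,y\}$ is contained in no set of $\mathcal S\cup\mathcal S'$. This gives at least $3h^2/2>3^s$ unordered pairs, so two of them have the same sum. By Lemma 8(1), some $Y\in\mathcal C$ contains one of these two pairs and is disjoint from the other. Then $Y\notin\mathcal S$ and $K\setminus Y\notin\mathcal S'$, so $Y$ is balanced, a contradiction.

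Let $Y_1\subsetneq\dots\subsetneq Y_q$ be a maximal chain of balanced members.

*The inner steps are small.* Suppose that $C=Y_{j+1}\setminus Y_j$ has size at least $h$. Apply Lemma 9 to $(Y_j,\,C,\,K\setminus Y_{j+1})$ to obtain $Y\in\mathcal C$. Two applications of (3) give $Y\cap Y_{j+1}\in\mathcal C$ and then $(Y\cap Y_{j+1})\cup Y_j\in\mathcal C$. Since $Y$ splits $C$, the last set lies strictly between $Y_j$ and $Y_{j+1}$. It is balanced, which contradicts the maximality of the chain.

*The outer steps are small.* Suppose that $T=K\setminus Y_q$ has size at least $3h$, and let
$$\mathcal H=\{F\mid\emptyset\ne F\subsetneq T,\ K\setminus F\in\mathcal C\}.$$
By the maximality of the chain, every $F\in\mathcal H$ has size less than $h$. If two sets of $\mathcal H$ intersect, their union is therefore a proper subset of $T$. It lies in $\mathcal H$ by (3), applied to their complements. So the maximal sets of $\mathcal H$ are pairwise disjoint. Together with the remaining singletons, they partition $T$ into parts of size less than $h$.

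Collect parts into a set $C$ until $|C|\ge h$, and put $Z=T\setminus C$. Then $|C|<2h$ and $|Z|\ge h$, and no set of $\mathcal H$ meets both $C$ and $Z$. Apply Lemma 9 to $(Y_q,C,Z)$ to obtain $Y\in\mathcal C$. By (3), $Y\cup Y_q\in\mathcal C$. Its complement $T\setminus Y$ meets both $C$ and $Z$. It also differs from $T$, because $Y$ meets $C$, and so it belongs to $\mathcal H$. This is a contradiction.

Thus $|K\setminus Y_q|<3h$. The same argument for the family of complements gives $|Y_1|<3h$. $\square$

**Lemma 11.** *If $\Sigma\ne\emptyset$, then there are $t\in\Sigma$ and $a,b\in Q$, possibly equal, such that $v=t+\chi_a-\chi_b$ belongs to $P(f)$ and every block of $v$ has size less than $3h$.*

*Proof.* Take $t$ as above. If all its blocks have size less than $3h$, let $a=b$. Otherwise, by Lemma 7, exactly one block $K$ has size at least $3h$. Take the chain of Lemma 10, and choose $a\in Y_1$ and $b\in K\setminus Y_q$.

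By (2), $v\in P(f)$. Every tight set of $t$ is tight for $v$, and so are the sets $A_K\cup Y_j$. Hence $v$ has a chain of tight sets from $\emptyset$ to $Q$ in which every step has size less than $3h$. Each block of $v$ is contained in one of these steps. $\square$

We now search for $v$ one block at a time. For $v\in P(f)$, integrality gives
$$v-\chi_a+\chi_b\in P(f)\iff\text{every tight set of $v$ that contains $b$ also contains $a$.} \tag{6}$$
We cannot afford to store the part of $v$ that has already been built. The next proof shows that one marked block carries enough information to verify (6).

**Lemma 12.** *Whether $\Sigma\ne\emptyset$ can be decided deterministically with $|\operatorname{dom}f|\cdot(2^sR)^{O(h)}$ evaluations of $f$, membership tests for $\Omega$, and elementary operations.*

*Proof.* For each $(a,b)\in Q^2$ we define a directed graph. A node is a triple $(U,C,y)$, where $C\subseteq U\subseteq Q$, $|C|<3h$, both $U$ and $U\setminus C$ lie in $\operatorname{dom}f$, and $y\in\mathbb Z^s$ satisfies $\|y\|_\infty\le|U|R$. We call $C$ the *marked set*.

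A *step* from this node consists of a non-empty set $D\subseteq Q\setminus U$ with $|D|<3h$ and a vector $w\in\mathbb Z^D$ with $\|w\|_\infty\le R$, such that
$$w(D)=f(U\cup D)-f(U),\qquad w(S)<f(U\cup S)-f(U)\quad(\emptyset\ne S\subsetneq D). \tag{7}$$
The step leads to the node $(U\cup D,\ C',\ y+\sum_{x\in D}w(x)x)$, where
$$C'=\begin{cases}C&\text{if }a\notin D\text{ and }f((U\cup D)\setminus C)=f(U\setminus C)+w(D),\\ D&\text{otherwise.}\end{cases} \tag{8}$$
The step is *forbidden* if $b\in D$ and $C'\ne D$. The arcs of the graph are the steps that are not forbidden. The algorithm accepts if, for some $(a,b)$, a node $(Q,C,y)$ with $y-a+b\in\Omega$ is reachable from $(\emptyset,\emptyset,0)$.

*An invariant.* Consider any sequence of steps $(D_j,w_j)$, $j=1,\dots,p$, forbidden or not, that starts at $(\emptyset,\emptyset,0)$ and visits nodes $(U_j,C_j,y_j)$ with $U_p=Q$. Let $v\in\mathbb Z^Q$ agree with $w_j$ on $D_j$ for every $j$. By (7) and Lemma 1, $v\in P(f)$, and the sets $U_j$ form a maximal chain of tight sets of $v$. Thus the sets $D_j$ are the blocks of $v$, and $y_p=\sigma(v)$. We claim that, for every $j$,
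$$U_j\setminus C_j\text{ is tight, and every tight set that meets }C_j\text{ contains }a. \tag{9}$$

This is trivial for $j=0$. Assume it for $j-1$. Since $U_{j-1}\setminus C_{j-1}$ is tight, the equation in (8) holds at step $j$ exactly when $U_j\setminus C_{j-1}$ is tight. So (9) is preserved if $C_j=C_{j-1}$.

Otherwise $C_j=D_j$, and $U_j\setminus C_j=U_{j-1}$ is tight. Let $T$ be a tight set that meets $D_j$. Then $T\supseteq D_j$, since $D_j$ is a block. If $a\in D_j$, we are done. If $a\notin D_j$, then $U_j\setminus C_{j-1}$ is not tight, by (8). In this case $T$ must meet $C_{j-1}$, for otherwise
$$U_j\setminus C_{j-1}=(T\cap U_j)\cup(U_{j-1}\setminus C_{j-1})$$
would be tight. By induction, $a\in T$. This proves (9).

*Soundness.* Take an accepting path and its vector $v$. The step with $b\in D_j$ is not forbidden, so $b\in C_j$. By (9) and (6), the vector $t=v-\chi_a+\chi_b$ lies in $P(f)$. Moreover, $\sigma(t)=y_p-a+b\in\Omega$. Hence $t\in\Sigma$.

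*Completeness.* Suppose that $\Sigma\neq\emptyset$, and take $t,a,b,v$ from Lemma 11. Then $\|v\|_\infty\le R$. Let $T_b$ be the smallest tight set of $v$ that contains $b$. By (6), $a\in T_b$.

Choose a maximal chain of tight sets of $v$ that passes through $T_b$, say $T_b=U_j$. By the minimality of $T_b$, we have $b\in D_j=U_j\setminus U_{j-1}$. The blocks of this chain, with the restrictions of $v$ to them, form a sequence of steps that ends at an accepting node. Only step $j$ could be forbidden.

If $a\in D_j$, then $C_j=D_j$ by (8). Otherwise $a\in U_{j-1}$. The marked set is non-empty from the step containing $a$ onwards, so $C_{j-1}\ne\emptyset$. Then $U_j\setminus C_{j-1}$ is a proper subset of $T_b$ that contains $b$, so it is not tight. The equation in (8) therefore fails, and again $C_j=D_j$. Thus step $j$ is not forbidden, and the algorithm accepts.

*Running time.* There are $4^s$ graphs. Each has at most
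$$|\operatorname{dom}f|\cdot(2^s+1)^{3h}\cdot(2^{s+1}R+1)^s$$
nodes. A node has at most $(2^s+1)^{3h}(2R+1)^{3h}$ candidate steps, and each is checked with $O(2^{3h})$ evaluations of $f$. We explore each graph from its start node and keep the visited nodes in a trie. Since $s\le h$, the stated bound follows. $\square$

Combining this with the reduction of Section 4 gives the main theorem.

**Theorem 13.** *For a matroid given by an independence oracle and for arbitrary $k$, the Robust Recoverable Matroid Base Problem can be solved deterministically in time*
$$\psi(s)\cdot2^{O(7^{s/3}s\log(2s))}\cdot\mathrm{poly}(n)\ \le\ 2^{\binom{s}{\lfloor s/2\rfloor}+O(1.92^s)}\cdot\mathrm{poly}(n).$$

*Proof.* Apply Lemma 5, and then Lemma 12 with $\Omega=\{y\in\mathbb Z^s\mid y\ge\gamma\}$. Here $|\operatorname{dom}f|=\psi(s)$, $h=O(7^{s/3})$ and $\log(2^sR)=O(s\log(2s))$. This decides the existence of a solution within the first bound. The second bound follows from (1) and $7^{1/3}<1.92$.

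To find a solution when one exists, process the elements in turn. Delete an element if the remaining matroid still has rank $r$ and still has a solution. These tests are valid because Lemma 5 does not require the scenarios to have full rank. At the end, a solution remains, and every remaining element belongs to every remaining solution. So the remaining set is itself a solution. This takes at most $n$ further tests. $\square$

In particular, the problem is solvable in polynomial time when $W=O(\log n)$, that is, when
$$s\le\log_2\log_2n+\tfrac12\log_2\log_2\log_2n+O(1).$$
Padding the instances of Theorem 4 with loops shows that, in the oracle model, the term $O(1)$ cannot be replaced by a function that tends to infinity. Accordingly, the remark on $s=O(\log\log n)$ after [9, Theorem 10] should be read with a sufficiently small implied constant.

The saving of a factor $\Theta(\sqrt s)$ in the exponent is due to the constraints being one-sided. For equality constraints we obtain a different tight bound.

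**Corollary 14.** *Given an oracle matroid on $E$, arbitrary sets $E_1,\dots,E_s\subseteq E$ and $\beta\in\mathbb Z^s$, we can find a base $B$ with $|B\cap E_i|=\beta_i$ for all $i$, or report that none exists, in deterministic time $2^{2^s+O(1.92^s)}\mathrm{poly}(n)$. For large $s$, every randomized algorithm with success probability at least $2/3$ needs $2^{2^s-O(s^2)}$ queries in the worst case, even when $n=2^s$.*

*Proof.* For the upper bound, construct $\ell$ and $\varphi$ as in the proof of Lemma 5, with target $\beta$ and without adding direct summands. The required base exists exactly when some $t\in P(\varphi)$ has $\sigma(t)=\beta-\sigma(\ell)$. Apply Lemma 12 with $f=\varphi$, $\Omega=\{\beta-\sigma(\ell)\}$ and $R=2\Gamma+1$. Now $|\operatorname{dom}f|=2^{2^s}$. A base is recovered by deletions, as in Theorem 13.

For the lower bound, take $E=Q$ and $\tau(x)=x$. Classify the subsets of $Q$ by their size and the sum of their elements. There are $2^{O(s^2)}$ classes, so some class $\mathcal F$ has $2^{2^s-O(s^2)}$ members. Let $\beta$ be their common sum. This family has property (a) from the proof of Theorem 4, so the matroids $\mathbf N_{\mathcal G}$ can be defined on $Q$ in the same way. The matroid $\mathbf N_{\mathcal G}$ has the required base exactly when $\mathcal G\ne\mathcal F$. The last paragraph of that proof now applies with $\pi(I)=I$. $\square$

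## 6. Conclusion

For oracle matroids, the optimal dependence of the Robust Recoverable Matroid Base Problem on the number of scenarios is $2^{(1+o(1))\binom{s}{\lfloor s/2\rfloor}}$. The result is asymptotic: the term $O(1.92^s)$ in the exponent becomes negligible only for large $s$. It would be interesting to know whether time $\psi(s)\,2^{\mathrm{poly}(s)}\mathrm{poly}(n)$ is achievable.

Another question concerns first-stage costs. Our structural argument chooses freely among all solutions, and we do not know whether a minimum-cost solution can be found within the same time bound.

## References

[1] R. Bellman, Dynamic programming treatment of the travelling salesman problem, J. ACM 9 (1962) 61–63.

[2] I. Doron-Arad, A. Kulik, H. Shachnai, Lower bounds for matroid optimization problems with a linear constraint, in: ICALP 2024, LIPIcs 297, Article 56; arXiv:2307.07773.

[3] F. Eisenbrand, L. Rohwedder, K. Węgrzycki, Sensitivity, proximity and FPT algorithms for exact matroid problems, in: FOCS 2024; arXiv:2404.03747.

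[4] F. Eisenbrand, G. Shmonin, Carathéodory bounds for integer cones, Oper. Res. Lett. 34 (2006) 564–568.

[5] A. Frank, An algorithm for submodular functions on graphs, Ann. Discrete Math. 16 (1982) 97–120.

[6] A. Frank, Connections in Combinatorial Optimization, Oxford University Press, 2011.

[7] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[8] M. Held, R.M. Karp, A dynamic programming approach to sequencing problems, J. Soc. Ind. Appl. Math. 10 (1962) 196–210.

[9] T. Ito, N. Kakimura, N. Kamiyama, Y. Kobayashi, Y. Okamoto, A parameterized view to the robust recoverable base problem of matroids under structural uncertainty, Oper. Res. Lett. 50 (2022) 370–375.

[10] P.M. Jensen, B. Korte, Complexity of matroid property algorithms, SIAM J. Comput. 11 (1982) 184–190.

[11] M. Jenssen, A. Malekshahian, J. Park, On Dedekind's problem, a sparse version of Sperner's theorem, and antichains of a given size in the Boolean lattice, arXiv:2411.03400.

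[12] A.D. Korshunov, Solution of Dedekind's problem on the number of monotonic Boolean functions, Dokl. Akad. Nauk SSSR 233 (1977) 543–546.

[13] S. Lendl, B. Peis, V. Timmermans, Matroid bases with cardinality constraints on the intersection, arXiv:1907.04741.

[14] C. Liebchen, M.E. Lübbecke, R.H. Möhring, S. Stiller, The concept of recoverable robustness, linear programming recovery, and railway applications, in: Robust and Online Large-Scale Optimization, Springer, 2009, pp. 1–27.

[15] J. Luo, Integer programming in deterministic singly exponential time, arXiv:2612.22721, 2026.

[16] C.J.H. McDiarmid, Rado's theorem for polymatroids, Math. Proc. Camb. Philos. Soc. 78 (1975) 263–281.

[17] V. Reis, T. Rothvoss, The subspace flatness conjecture and faster integer programming, in: FOCS 2023.
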